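# The price of negatively correlated strata in quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho, Owen and Pan sample a mixture with one scrambled net whose first coordinate picks the stratum. They expect negatively correlated stratum means when the integrands are monotone. We prove nonpositive correlation for one continuous variable and nets with $t=0$. For Sobol' points with $s\ge2$ continuous variables, two strata sharing a monotone integrand can have correlation exactly one.

Our main result limits every possible repair. Let each stratum be a scrambled net with bounded $t$, holding a fixed fraction of the $n$ points. Couple the strata in any way that gives nonpositive correlations for all integrands whose mixed differences of orders $1,\dots,r$ are nonnegative. For smooth integrands, the variance saved over independent strata is then $O(n^{-3}(\log n)^{r-1})$, although the variance itself can have order $n^{-3}(\log n)^{s-1}$. We attain this order of saving in every prime base $b\ge r$. A second lower bound covers arbitrary unbiased linear rules with equal strata.

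Finally, for digital nets in base 2 with power-of-two allocations, joining the strata multiplies the variance by at most $2^{t+s}$. For $s\ge2$, monotone integrands force a factor of at least $2^s$ given enough equal strata and enough points.

## 1 Introduction

We consider randomized quasi-Monte Carlo (RQMC) estimation of
$$\mu=\sum_{\ell=1}^L\alpha_\ell\int_{[0,1]^s}h_\ell(u)\,du,$$
where $\alpha_\ell$ is the probability of stratum $\ell$ in a mixture. One may give each stratum an independent scrambled net. Ho, Owen and Pan (2025), henceforth HOP, prefer a single net in $s+1$ dimensions whose first coordinate selects the stratum. They call this conjoined sampling.

For given within-stratum rules, conjoining helps only through negative correlations among the stratum means. HOP note that these can fail, for instance with $h_1=u_1$ and $h_2=-u_1$. Their discussion anticipates an advantage when the $h_\ell$ are monotone in each variable, with directions that agree across strata. We ask whether this holds, and how much any sampler with such a guarantee can gain.

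The expectation is correct when $s=1$ and $t=0$, which covers HOP's toy example. It fails for Sobol' points whenever $s\ge2$. The obstacle is not peculiar to those points. If the strata are scrambled nets with bounded $t$ and $s\ge2$, then every coupling with the monotone guarantee is asymptotically no better than independence on the integrand $u_1\cdots u_s$. Without the guarantee, conjoining $L$ equal strata reduces the variance for that integrand by a factor of order $L^2$.

Stronger monotonicity assumptions allow more. Each additional order of mixed difference that is assumed nonnegative permits one more factor of $\log n$ in the variance saved. This is sharp in large enough prime bases.

Section 2 sets out notation. Section 3 has the lower bounds, and Section 4 has samplers that attain them. One of these modifies independent Sobol' strata so that the monotone guarantee holds in every dimension. Section 5 measures how much conjoining can lose in base 2. Section 6 works an example exactly, and Section 7 discusses what remains open. Proofs are in the appendix.

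The closest earlier result is due to Qian (2012), who proved the monotone guarantee for sliced Latin hypercubes. Chen et al. (2014) extended it to batches in stochastic programming. Those slices stratify only one variable at a time. Our rank matching sampler carries Qian's coupling of within-cell positions over to nets of unequal sizes, and our lower bounds show why the guarantee limits what further coupling can gain.

Lemieux (2018) showed that scrambled $(0,m,2)$-nets are no worse than Monte Carlo for monotone integrands. Wiart, Lemieux and Dong (2021) showed that a scrambled digital net has negatively orthant dependent pairs exactly when $t=0$. Their benchmark is independent points, whereas ours is independent nets. We use their key lemma.

We also use the gain coefficients of Owen (1997a) and Pan and Owen (2023), and the random bumps of Bakhvalov (1959). Bounding a covariance by adding and subtracting a dominating monotone function is a device of Newman (1980).

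## 2 Background

### 2.1 Samplers

There are $L\ge2$ strata with probabilities $\alpha_\ell>0$. A *sampler* is any joint distribution of $L$ random rules
$$Q_\ell h=\sum_{i=1}^{n_\ell}\omega_{\ell i}\,h(u_{\ell i})$$
whose nodes and weights do not depend on the integrands. Each rule must be unbiased for $\int h$, with finite variance, when $h$ is bounded and Borel. We put $n=\sum_\ell n_\ell$ and $\beta_\ell=n_\ell/n$, and compare
$$V=\operatorname{Var}\Bigl(\sum_\ell\alpha_\ell Q_\ell h_\ell\Bigr)\qquad\text{with}\qquad V_{\rm ind}=\sum_\ell\alpha_\ell^2\operatorname{Var}(Q_\ell h_\ell).$$
Thus $V_{\rm ind}$ is the variance obtained by running the same rules independently. We call $V_{\rm ind}-V$ the *saving*.

### 2.2 Monotone integrands

For $1\le r\le s$, let $\mathcal M_r$ contain the bounded Borel functions whose mixed differences in any $1,\dots,r$ distinct variables are nonnegative. So $\mathcal M_1$ holds the nondecreasing functions, $\mathcal M_2$ the nondecreasing supermodular ones, and $\mathcal M_s$ the completely monotone ones.

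A sampler is *$r$-safe* if $V\le V_{\rm ind}$ whenever every $h_\ell\in\mathcal M_r$. Setting all but two integrands to zero shows that this is equivalent to
$$\operatorname{Cov}(Q_\ell h,Q_{\ell'}h')\le0\qquad\text{for all }\ell\ne\ell'\text{ and }h,h'\in\mathcal M_r.$$
HOP's expectation implies that conjoined sampling is 1-safe.

We call $h$ smooth if $h\in C^s([0,1]^s)$. With $\partial^J=\prod_{j\in J}\partial/\partial u_j$, define
$$\|h\|_{(r)}=\max_{1\le|J|\le r}\sup_u|\partial^Jh(u)|,\qquad \Lambda_r(u)=\sum_{1\le|J|\le r}\prod_{j\in J}u_j,\qquad \pi_r(u)=u_1\cdots u_r .$$

### 2.3 Scrambled nets

An elementary box of shape $k\in\mathbb N_0^d$ in base $b$ has the form $\prod_j[c_jb^{-k_j},(c_j+1)b^{-k_j})$ with integers $c_j$. We write $|k|=\sum_jk_j$. A $(t,m,d)$-net has $b^m$ points, of which $b^{m-|k|}$ lie in each such box whenever $|k|\le m-t$. A coordinate of $N$ points is *stratified* if it has one value in each interval $[c/N,(c+1)/N)$.

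Scrambling always means the nested uniform scramble of Owen (1995). It treats coordinates independently and makes each point uniform. Two values sharing exactly $\gamma$ leading digits are sent to a pair that is uniform among all pairs with that property.

The *conjoined sampler* scrambles a $(t,m,s+1)$-net of $n=b^m$ points $(v_i,u_i)$ whose first coordinate is stratified. It cuts $[0,1)$ into consecutive intervals $I_\ell$ of lengths $n_\ell/n$, and $Q_\ell h$ is the average of $h(u_i)$ over $v_i\in I_\ell$.

An allocation is *$b$-adic* if $n_\ell=b^{m_\ell}$ and $n_1\ge\dots\ge n_L$. Then each $I_\ell$ is elementary. Given the scramble of $v$, stratum $\ell$ is therefore a scrambled $(\min(t,m_\ell),m_\ell,s)$-net, as in HOP's Proposition 2. We say that a sampler *has net strata* if each $Q_\ell$ is marginally the average over such a scrambled net, or a mixture of such averages. This places no restriction on the joint law.

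## 3 Lower bounds

### 3.1 Any safe sampler

The saving of a safe sampler on every smooth integrand is controlled by its errors on a single polynomial.

**Proposition 1.** *For an $r$-safe sampler and smooth $h_1,\dots,h_L$,*
$$|V_{\rm ind}-V|\le\sum_{\ell=1}^L\alpha_\ell^2\,\|h_\ell\|_{(r)}^2\operatorname{Var}(Q_\ell\Lambda_r).\tag{1}$$

*Proof.* See Appendix A.2.

For $r=1$ the polynomial is $u_1+\dots+u_s$. Rules that integrate linear functions very well leave almost nothing for a 1-safe coupling to save.

### 3.2 Strata that are scrambled nets

**Proposition 2.** *Let a sampler have net strata in base $b$, with parameter $t$ and every $m_\ell\ge1$. There are constants $A,A'$ depending only on $b,s,t$ for which the following hold.*

*(a) If the sampler is $r$-safe, then for smooth integrands*
$$|V_{\rm ind}-V|\le A\sum_\ell\alpha_\ell^2\,\|h_\ell\|_{(r)}^2\,\frac{m_\ell^{\,r-1}}{n_\ell^3}.\tag{2}$$
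*In particular, when every $h_\ell=\pi_s$,*
$$V\ge\bigl(1-A'(\min\nolimits_\ell m_\ell)^{r-s}\bigr)V_{\rm ind}.$$

*(b) Let $r<s$, with no safety assumed. The polynomials $\Lambda_r\pm\pi_s$ belong to $\mathcal M_r$. As $m_\ell,m_{\ell'}\to\infty$,*
$$\operatorname{Corr}\bigl(Q_\ell(\Lambda_r+\pi_s),\,Q_{\ell'}(\Lambda_r-\pi_s)\bigr)=-\operatorname{Corr}(Q_\ell\pi_s,\,Q_{\ell'}\pi_s)+o(1).$$

*Proof.* See Appendix A.3.

To see what safety costs, take $\alpha_\ell=\beta_\ell=1/L$ and $h_\ell=\pi_s$. The conjoined sampler averages $\pi_s$ over one net of $n$ points. By Lemma 2 of the appendix, it has $\limsup_nV/V_{\rm ind}\le A'L^{-2}$. Part (a) says that every $r$-safe sampler with net strata and $r<s$ has $\liminf_nV/V_{\rm ind}\ge1$. The whole gain is lost.

Part (b) shows that an approximate guarantee does not avoid this. Any limiting negative correlation achieved on $\pi_s$ reappears as an equally large positive correlation on two fixed increasing polynomials.

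### 3.3 Arbitrary rules

One might hope to do better with strata that are not nets. The next bound allows any nodes and weights.

**Proposition 3.** *Let $\alpha_\ell=1/L$ and $n_\ell=N$, and put $V_{\rm lin}=L^{-1}\sum_\ell\operatorname{Var}(Q_\ell\Lambda_1)$.*

*(a) For every 1-safe sampler there is a smooth $h$ with $\|h\|_{(1)}\le1$ such that, when every $h_\ell=h$,*
$$V\ge\frac1L\bigl(c_sN^{-1-2/s}-V_{\rm lin}\bigr).$$
*Here $c_s>0$ depends only on $s$.*

*(b) If $N$ and $L$ are $s$'th powers of integers, there is a 1-safe sampler with $V_{\rm lin}=(s/12)N^{-1-2/s}$ and $V\le(s^2/4)\,n^{-1-2/s}$ for every such common integrand $h$.*

*Proof.* See Appendix A.4.

For $s\ge2$, consider three goals for a family of samplers:

1. It is 1-safe.
2. Its strata beat the grid rate on linear functions, so that $V_{\rm lin}=o(N^{-1-2/s})$.
3. It has $V=O(n^{-1-2/s})$, uniformly in $L$, for common integrands with $\|h\|_{(1)}\le1$.

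By part (a), the first two goals make the worst case variance at least of order $L^{2/s}n^{-1-2/s}$. So the three are incompatible.

Any two can be met. Independent nets meet goals 1 and 2, and the sampler in part (b) meets goals 1 and 3. Conjoined digital nets in base 2 with bounded $t$ meet goals 2 and 3. For goal 3, they integrate step functions on a grid of side $O(n^{-1/s})$ exactly and have bounded gain coefficients.

## 4 Samplers that attain the bounds

### 4.1 Conjoined nets with $t=0$

**Proposition 4.** *The conjoined sampler built from any $(0,m,s+1)$-net, in any base, is $s$-safe for every allocation of positive integers $n_\ell$ summing to $b^m$.*

*Proof.* See Appendix A.5.

The first two Sobol' coordinates have $t=0$. Taking $s=1$ therefore confirms HOP's expectation for one continuous variable, whether or not the $n_\ell$ are powers of two.

### 4.2 Conjoining only some coordinates

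Take a $b$-adic allocation and a $(t,m,s+1)$-net whose first $r+1$ coordinates form a $(0,m,r+1)$-net. Scramble $v,u_1,\dots,u_r$ once, and form the strata. Then scramble $u_{r+1},\dots,u_s$ independently within each stratum.

Such nets exist, with $t$ independent of $m$, in every prime base $b\ge r$. Use a Niederreiter sequence whose first $r$ polynomials are linear, and prepend the coordinate $i/n$ (Niederreiter, 1992, Chapter 4). For $b=2$ and $r\le2$, the Sobol' sequence will do.

**Proposition 5.** *This sampler has net strata and is $r$-safe. When every $h_\ell=\pi_r$,*
$$V_{\rm ind}-V\ge c\Bigl(1-\sum_\ell\alpha_\ell^2\Bigr)\frac{m^{r-1}}{n^3},$$
*where $c>0$ depends only on $b$ and $r$.*

*Proof.* See Appendix A.6.

For fixed $\alpha_\ell$ and $\beta_\ell$, this matches (2). In a prime base $b\ge r$, the best saving available to an $r$-safe sampler with net strata, over integrands with $\|h_\ell\|_{(r)}\le1$, has exact order $n^{-3}(\log n)^{r-1}$. Here $t$ is any fixed value that admits the construction.

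The case $r=s$ also shows that Proposition 4 cannot be strengthened. For $s\ge2$, fixed $b$-adic fractions and large $m$, a conjoined $(0,m,s+1)$-net saves too much to be $(s-1)$-safe.

### 4.3 Rank matching

The previous sampler with $r=1$ joins the strata in just one variable. We can join the main effects of all the variables at once. Fix a dyadic allocation and proceed as follows.

1. Give stratum $\ell$ an independently scrambled base 2 net of $n_\ell$ points with every coordinate stratified. The first $n_\ell$ Sobol' points qualify.
2. For each $j=1,\dots,s$, independently run the one-dimensional conjoined sampler on a $(0,m,2)$-net. It gives stratum $\ell$ one value in each interval $[c/n_\ell,(c+1)/n_\ell)$.
3. Replace coordinate $j$ of each point in stratum $\ell$ by that stratum's value from run $j$ lying in the same interval.

**Proposition 6.** *Rank matching preserves the distribution of each stratum's net and is 1-safe. If $\alpha_\ell=\beta_\ell$ and every $h_\ell=\Lambda_1$, then*
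$$V=\frac{s}{12n^3}\qquad\text{and}\qquad V_{\rm ind}=\frac{s}{12n^3}\sum_\ell\frac1{\beta_\ell}.$$
*In that case the saving is at least $1-L^{-2}$ times the right side of (1).*

*Proof.* See Appendix A.7.

The proof of safety also allows any variable to be decreasing in all of the strata. So for bounded integrands, rank matching has exactly the property that HOP anticipate, in every dimension.

## 5 Conjoined nets in base two

Our first example uses the points that HOP use, namely Sobol' points with the direction numbers of Joe and Kuo (2008). It needs only one integrand, the indicator of a joint exceedance.

**Proposition 7.** *Let $s\ge2$, and conjoin the first $n=2^m$ Sobol' points in $s+1$ dimensions, using any dyadic allocation with $n_L\ge16$. There are integers $k_1,k_2\ge0$ such that*
$$h(u)=\mathbf 1\{u_1\ge1-2^{-k_1},\ u_2\ge1-2^{-k_2}\}\in\mathcal M_s$$
*has $Q_{L-1}h=Q_Lh$ almost surely, with positive variance.*

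*Proof.* See Appendix A.8.

These two strata have correlation one. The sampler is not even $s$-safe, so the condition $t=0$ cannot be dropped from Proposition 4. With two equally likely strata, conjoining doubles the variance.

With $L$ strata, the Cauchy–Schwarz inequality allows a loss factor as large as $L$. The next result replaces that factor by one that is independent of $L$ and $n$.

**Proposition 8.** *Consider the conjoined sampler built from a digital $(t,m,s+1)$-net in base 2, with a dyadic allocation.*

*(a) For all square integrable $h_\ell$, $V\le2^{t+s}V_{\rm ind}$.*

*(b) Let $s\ge2$, and let there be $L=2^\kappa$ strata of equal sample size. Suppose that $\kappa\ge s+t(s-1)$ and $m\ge\max\{s(ts+1),\,2(\kappa+t)\}$. Then some nondecreasing step functions $h_\ell$ give $V\ge2^sV_{\rm ind}>0$.*

*(c) For $s=2$, every $t\ge0$ and every $m\ge t+4$, there is such a net for which nondecreasing step functions attain equality in (a), with $V>0$ and $L=2^{t+2}$ strata of equal sample size.*

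*Proof.* See Appendix A.9.

HOP derive allocations under two working models, with stratum correlations of zero and of one. By part (a), the variance from the first model is a valid upper bound after multiplication by $2^{t+s}$. By part (b), that factor must grow exponentially with $s$ for every digital construction in base 2, even for monotone integrands.

## 6 A toy example

Let $u_1$ and $u_2$ be the reliabilities of two components. In stratum 1 they are connected in series, and in stratum 2 they are connected in parallel:
$$h_1=u_1u_2,\qquad h_2=u_1+u_2-u_1u_2,\qquad\alpha_1=\alpha_2=\tfrac12 .$$
Both integrands increase in both variables. We give $n/2$ points to each stratum. We compare a conjoined $(0,m,3)$-net in base 2 with rank matching of two $(0,m-1,2)$-nets.

Under either sampler, each stratum mean has variance $7(3m+1)/(72n^3)$. Appendix A.10 shows that the correlations are
$$\frac{9(7m-16)}{28(3m+1)}\quad\text{(conjoined)}\qquad\text{and}\qquad-\frac{18(1+n^{-3})}{7(3m+1)}\quad\text{(rank matched)}.$$
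The resulting values of $V/V_{\rm ind}$ are as follows.

| $n$ | 8 | 64 | 4096 | $\infty$ |
|---|---|---|---|---|
| Conjoined | 1.16 | 1.44 | 1.59 | 7/4 |
| Rank matched | 0.74 | 0.86 | 0.93 | 1 |

The conjoined net has the best possible $t$, yet it loses for every $n\ge8$. The main effects of $h_1$ and $h_2$ agree, but their interactions have opposite signs, and interactions dominate the variance of a scrambled net. Rank matching always wins here. Its relative advantage fades like $1/\log n$, the rate that Proposition 2 allows.

## 7 Discussion

Monotonicity fixes the signs of first differences. Once the strata are scrambled nets, the leading variance term for smooth integrands comes from interactions, whose signs monotonicity leaves free. A user who believes that the interactions agree across strata has reason to conjoin. A user who knows only the directions of monotonicity can use rank matching at no risk. Its saving can be large when the integrands are nearly additive.

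Some questions remain. The bound (2) holds in every base, but in base 2 we have attained its order only for $r\le2$. For a particular Sobol' net with $t>0$, Proposition 8 leaves a gap between $2^s$ and $2^{t+s}$. Our lower bounds concern linear rules chosen in advance, so they do not cover methods that select a coupling after pilot runs.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015), 502–516.

Chen, J., Lim, C. H., Qian, P. Z. G., Linderoth, J. and Wright, S. J. (2014). Validating sample average approximation solutions with negatively dependent batches. arXiv:1404.7208.

Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random variables, with applications. *Ann. Math. Statist.* 38, 1466–1474.

Ho, V. N. P., Owen, A. B. and Pan, Z. (2025). Quasi-Monte Carlo with one categorical variable. arXiv:2506.16582.

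Joe, S. and Kuo, F. Y. (2008). Constructing Sobol' sequences with better two-dimensional projections. *SIAM J. Sci. Comput.* 30, 2635–2654.

Lehmann, E. L. (1966). Some concepts of dependence. *Ann. Math. Statist.* 37, 1137–1153.

Lemieux, C. (2018). Negative dependence, scrambled nets, and variance bounds. *Math. Oper. Res.* 43, 228–251.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

Niederreiter, H. (1992). *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Owen, A. B. (1995). Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. Springer.

Owen, A. B. (1997a). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* 34, 1884–1910.

Owen, A. B. (1997b). Scrambled net variance for integrals of smooth functions. *Ann. Statist.* 25, 1541–1562.

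Pan, Z. and Owen, A. B. (2023). The nonzero gain coefficients of Sobol's sequences are always powers of two. *J. Complexity* 75, 101700. Numbering follows arXiv:2106.10534.

Qian, P. Z. G. (2012). Sliced Latin hypercube designs. *J. Amer. Statist. Assoc.* 107, 393–399.

Wiart, J., Lemieux, C. and Dong, G. Y. (2021). On the dependence structure and quality of scrambled $(t,m,s)$-nets. *Monte Carlo Methods Appl.* 27, 1–26. Numbering follows arXiv:1903.09877.

## Appendix A: Proofs

### A.1 Two lemmas on scrambled pairs

For bounded $f,g$ on $[0,1]$, let $E_k(f,g)$ be the average of $f(x)g(x')$ over pairs sharing exactly $k$ leading digits in base $b$. Put $E_{-1}=0$ and $\delta_k(f,g)=E_k-E_{k-1}$. If $P_k$ averages over elementary intervals of length $b^{-k}$, then
$$E_k(f,g)=\frac{b\int fP_kg-\int fP_{k+1}g}{b-1}.$$
Hence $E_k\to\int fg$ as $k\to\infty$. For $f(x)=g(x)=x$, this formula gives
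$$E_k=\frac13-\frac{1+b^{-1}+b^{-2}}{12}\,b^{-2k}.\tag{3}$$
In that case $\delta_k$ lies between two positive multiples of $b^{-2k}$, for all $k\ge0$.

The first lemma restates the decomposition of Wiart, Lemieux and Dong (2021) for an arbitrary random pair of indices.

**Lemma 1.** *Let $X,X'$ be points of a scrambled point set in $[0,1)^s$, with indices chosen independently of the scramble. Let $\gamma_j\le\infty$ be the number of leading digits they share in coordinate $j$. Let $h=\prod_jf_j(u_j)$ and $h'=\prod_jg_j(u_j)$ have bounded, nonnegative, nondecreasing factors. Then $\Delta_k:=\prod_j\delta_{k_j}(f_j,g_j)\ge0$, and*
$$\operatorname{Cov}(h(X),h'(X'))=\sum_{k\in\mathbb N_0^s}\bigl(\Pr(\gamma\ge k)-b^{-|k|}\bigr)\Delta_k.\tag{4}$$

*Proof.* Let $W_k$ be the area of the set of pairs in $[0,x)\times[0,y)$ that share exactly $k$ leading digits. Lemma 2.5 of Wiart, Lemieux and Dong (2021) states that $bW_k\ge W_{k-1}$ for $k\ge1$. In the whole square, such pairs have area $(b-1)b^{-k-1}$. So $\delta_k\ge0$ for indicators of initial intervals. Reflecting $[0,1]$ and integrating over level sets gives $\delta_k\ge0$ for nonnegative nondecreasing functions.

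Given $\gamma$, the mean of $h(X)h'(X')$ is $\prod_jE_{\gamma_j}(f_j,g_j)=\sum_{k\le\gamma}\Delta_k$. The unconditional mean is therefore $\sum_k\Pr(\gamma\ge k)\Delta_k$. The same calculation for two independent uniform points gives $\int h\int h'=\sum_kb^{-|k|}\Delta_k$. Subtracting proves (4). ∎

The rate in the second lemma goes back to Owen (1997b).

**Lemma 2.** *Let $Q$ average over a scrambled $(\min(t,M),M,s)$-net of $N=b^M$ points, with $M\ge1$. For $1\le r\le s$,*
$$a_0M^{r-1}N^{-3}\le\operatorname{Var}(Q\pi_r)\le A_0M^{r-1}N^{-3},\qquad\operatorname{Var}(Q\Lambda_r)\le A_0M^{r-1}N^{-3},$$
*with positive constants depending only on $b,s,t$.*

*Proof.* Project onto the first $r$ coordinates, and draw $X,X'$ from the net with replacement. Then (4), with $h=h'=\pi_r$, equals $\operatorname{Var}(Q\pi_r)$.

Here $\Pr(\gamma\ge k)$ is the sum of the squared fractions of points in the boxes of shape $k$. It equals $b^{-|k|}$ for $|k|\le M-t$, and is at most $b^{t-M}$ otherwise. It is always at least $\max(b^{-|k|},1/N)$.

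By (3), $\Delta_k$ has order $b^{-2|k|}$. There are $\binom{z+r-1}{r-1}$ shapes with $|k|=z$. Summing over $|k|>M-t$ gives the upper bound. All terms of (4) are nonnegative, and those with $|k|=M+1$ give the lower bound. The bound for $\Lambda_r$ follows by adding the standard deviations for its monomials. ∎

### A.2 Proof of Proposition 1: the saving is controlled by $\Lambda_r$

Put $F_\ell=\|h_\ell\|_{(r)}\Lambda_r$. Since $\partial^J\Lambda_r\ge1$ for $1\le|J|\le r$, both $F_\ell+h_\ell$ and $F_\ell-h_\ell$ are in $\mathcal M_r$.

Fix $\ell\ne\ell'$ and write $C(f,g)=\operatorname{Cov}(Q_\ell f,Q_{\ell'}g)$. For $\epsilon=\pm1$, safety and bilinearity give
$$\begin{aligned}0&\ge C(F_\ell+h_\ell,\,F_{\ell'}+\epsilon h_{\ell'})+C(F_\ell-h_\ell,\,F_{\ell'}-\epsilon h_{\ell'})\\&=2C(F_\ell,F_{\ell'})+2\epsilon\,C(h_\ell,h_{\ell'}).\end{aligned}$$
Thus $|C(h_\ell,h_{\ell'})|\le-C(F_\ell,F_{\ell'})$. Multiplying by $\alpha_\ell\alpha_{\ell'}$ and summing over $\ell\ne\ell'$ yields
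$$|V_{\rm ind}-V|\le\sum_\ell\alpha_\ell^2\operatorname{Var}(Q_\ell F_\ell)-\operatorname{Var}\Bigl(\sum_\ell\alpha_\ell Q_\ell F_\ell\Bigr).$$
Dropping the last variance proves (1). ∎

### A.3 Proof of Proposition 2: net strata

Lemma 2 also holds for mixtures of scrambled nets, because all members of the mixture give the same mean.

Inserting its bound for $\Lambda_r$ into (1) gives (2). When every $h_\ell=\pi_s$, we have $\|h_\ell\|_{(r)}\le1$ and $V_{\rm ind}\ge a_0\sum_\ell\alpha_\ell^2m_\ell^{s-1}n_\ell^{-3}$. This proves (a), with $A=A_0$ and $A'=A_0/a_0$.

For (b), membership in $\mathcal M_r$ again follows from $\|\pi_s\|_{(r)}\le1$. By Lemma 2,
$$\operatorname{Var}(Q_\ell\Lambda_r)/\operatorname{Var}(Q_\ell\pi_s)=O(m_\ell^{r-s})\to0.$$
So the standardized version of $Q_\ell(\Lambda_r\pm\pi_s)$ differs from that of $\pm Q_\ell\pi_s$ by $o(1)$ in $L^2$. The same holds for $\ell'$. Correlations are inner products of standardized variables, and (b) follows. ∎

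### A.4 Proof of Proposition 3: arbitrary rules

(a) Fix a smooth $\phi$ with compact support in $(0,1)^s$, $\|\phi\|_{(1)}\le1$ and $\iota=\int\phi>0$. Let $q=\lceil(2N)^{1/s}\rceil$, and for signs $\epsilon_c=\pm1$ set
$$h_\epsilon(u)=\sum_{c\in\{0,\dots,q-1\}^s}\epsilon_c\,q^{-1}\phi(qu-c).$$
The supports are disjoint, so $\|h_\epsilon\|_{(1)}\le1$.

Every realization of $Q_\ell$ misses at least $q^s/2$ of the bumps, and each bump has integral $\iota q^{-s-1}$. Averaging over independent uniform signs removes the cross terms from the squared error. So the average of $\operatorname{Var}(Q_\ell h_\epsilon)$ is at least
$$\iota^2q^{-s-2}/2\ge c_sN^{-1-2/s}.$$
This holds for each $\ell$. Hence some choice of signs gives $V_{\rm ind}\ge c_sN^{-1-2/s}/L$. Proposition 1 gives $V\ge V_{\rm ind}-V_{\rm lin}/L$, which proves (a).

(b) Divide the cube into $N$ congruent cubical cells, and divide each cell into $L$ congruent subcubes. Draw one uniform point in each subcube. In each cell, assign the $L$ points to the strata by a uniform random permutation. All these choices are independent.

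Each stratum then has one independent uniform point in every cell, which gives the stated $V_{\rm lin}$. A common integrand with $\|h\|_{(1)}\le1$ has range at most $sn^{-1/s}$ on a subcube. Therefore $V\le(s^2/4)n^{-1-2/s}$.

For safety, let $h,h'\in\mathcal M_1$. Different cells are independent, so consider one cell, and let $\bar h_c,\bar h'_c$ be the means over its subcubes. The covariance between the values at the points of two different strata is
$$-\operatorname{Cov}(\bar h_c,\bar h'_c)/(L-1),$$
with $c$ uniform over the subcubes. Both means are nondecreasing in the independent coordinates of $c$. Nondecreasing functions of independent variables have nonnegative covariance (Esary, Proschan and Walkup, 1967). ∎

### A.5 Proof of Proposition 4: safety when $t=0$

Let $X,X'$ be the $u$-parts of points drawn independently and uniformly from strata $\ell\ne\ell'$. Then
$$\operatorname{Cov}(Q_\ell h,Q_{\ell'}h')=\operatorname{Cov}(h(X),h'(X')).$$
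Their indices are independent of the scramble of $u$. Let $e\in\{0,\dots,m-1\}$ be the number of leading digits shared by their $v$-values.

A given pair of indices $(i,i')$ is drawn with probability $\Pr(v_i\in I_\ell,\,v_{i'}\in I_{\ell'})/(n_\ell n_{\ell'})$. This depends on the pair only through its value of $e$. So, given $e$, the pair is uniform among all pairs with that value.

Each point has $b^{m-e}-b^{m-e-1}$ partners with a given $e$. By the net property, the number of them that also share its $u$-box of shape $k$ is
$$\max(b^{m-e-|k|},1)-\max(b^{m-e-1-|k|},1).$$
It follows that $\Pr(\gamma\ge k\mid e)=b^{-|k|}\mathbf 1\{|k|<m-e\}$. For products as in Lemma 1, we obtain
$$\operatorname{Cov}(Q_\ell h,Q_{\ell'}h')=-\sum_k\Pr(e\ge m-|k|)\,b^{-|k|}\Delta_k\le0.\tag{5}$$

Now let $h\in\mathcal M_s$, and put $h^{(q)}(u)=h(\lfloor qu\rfloor/q)$. Telescoping in each coordinate writes $h^{(q)}$ as a constant plus a linear combination of the indicators $\mathbf 1\{u\ge c/q\}$. The coefficients are mixed differences of $h$, so they are nonnegative. Constants contribute no covariance, and the indicators are products covered by (5).

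Finally, $h^{(q)}\to h$ in $L^2$, because a bounded nondecreasing function is continuous almost everywhere. Since $X$ and $X'$ are uniform, the covariances converge. ∎

### A.6 Proof of Proposition 5: partial conjoining

Each stratum has the same marginal law as under full conjoining, so the sampler has net strata.

Let $\bar h$ be the integral of $h$ over $u_{r+1},\dots,u_s$. Given the shared scrambles, $Q_\ell h$ and $Q_{\ell'}h'$ are independent, with means $Q_\ell\bar h$ and $Q_{\ell'}\bar h'$. Their covariance is therefore that of the conjoined $(0,m,r+1)$-net applied to $\bar h$ and $\bar h'$. If $h\in\mathcal M_r$, then $\bar h$ is completely monotone in its $r$ variables. Proposition 4 now gives safety.

For $h=h'=\pi_r$, keep only the terms of (5) with $|k|=m$. For these, $\Pr(e\ge0)=1$. By (3), the covariance is at most
$$-c_1\binom{m+r-1}{r-1}b^{-3m},$$
where $c_1>0$ depends only on $b$ and $r$. Summing with weights $\alpha_\ell\alpha_{\ell'}$ over $\ell\ne\ell'$ proves the bound. ∎

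### A.7 Proof of Proposition 6: rank matching

Consider a scrambled net with stratified coordinates. Given the cell indices $\lfloor n_\ell u_{ij}\rfloor$, the positions of the coordinates within their cells are independent and uniform. The replacement values for a single stratum have that same law. So each stratum keeps its distribution.

Draw $X$ and $X'$ uniformly from two different strata. Their vectors of cell indices are independent, uniform on their grids, and independent of the runs in step 2. Hence the pairs $(X_j,X'_j)$ are independent over $j$. Each is distributed as a random pair from the corresponding strata of the one-dimensional conjoined sampler.

By Proposition 4 with $s=1$, $\operatorname{Cov}(f(X_j),g(X'_j))\le0$ whenever $f$ and $g$ are bounded and monotone in the same direction. We now follow Lehmann (1966) and replace $X'_1,\dots,X'_s$ by independent copies, one at a time. Conditioning on the other coordinates shows that no replacement decreases $\mathbb E[h(X)h'(X')]$. The final value is $\int h\int h'$, which proves safety.

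For $\Lambda_1$ with $\alpha_\ell=\beta_\ell$, the estimate is the sum of $s$ independent means of stratified samples of size $n$. Each mean has variance $1/(12n^3)$. Similarly, $\operatorname{Var}(Q_\ell\Lambda_1)=s/(12n_\ell^3)$. The right side of (1) equals $V_{\rm ind}$ here, and $\sum_\ell1/\beta_\ell\ge L^2$. ∎

### A.8 Proof of Proposition 7: correlation one for Sobol' points

We use the standard polynomial description of the sequence. Identify the index $\sum_kd_k2^k$ with $D=\sum_kd_kx^k\in\mathbb F_2[x]$, of degree less than $m$. The first three coordinates are linear maps $T_0,T_1,T_2$ from polynomials to digit strings. The digits of $T_0D$ are the coefficients of $D$.

Let $p=x^2+x+1$. The recurrences and initial values for the direction numbers say that
$$T_1\bigl((x+1)D\bigr)=\tfrac12T_1D,\qquad T_1(1)=\tfrac12,$$
$$T_2(pD)=\tfrac14T_2D,\qquad T_2(1)=\tfrac12,\qquad T_2(x)=\tfrac34 .$$
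In particular $T_2(x+1)=\tfrac14$. Expanding $D$ in powers of $x$, $x+1$ and $p$ gives three facts:

- The first $k$ digits of $T_0D$ vanish if and only if $x^k\mid D$.
- The first $k$ digits of $T_1D$ vanish if and only if $(x+1)^k\mid D$.
- The first $2c+1$ digits of $T_2D$ vanish if and only if $D=p^cG$ with $G\bmod p\in\{0,x+1\}$.

Write $n_L=2^M$ and $\kappa=m-M\ge1$. The $n_\ell$ sum to $2^m$, so the smallest size occurs at least twice. Thus $I_{L-1}$ and $I_L$ are the two halves of $[1-2^{1-\kappa},1)$.

Choose $k_1\in\{0,\dots,5\}$ with $k_1\equiv\kappa\pmod3$ and $k_1\equiv M\pmod2$. Since $M\ge4$, we have $k_1\le M$. Put $c=(M-k_1)/2$ and $k_2=2c+1$, and let
$$D^*=x^{\kappa-1}(x+1)^{k_1}p^c .$$
This polynomial has degree $m-1$. Modulo $p$ we have $x+1\equiv x^2$ and $x^3\equiv1$, so
$$x^{\kappa-1}(x+1)^{k_1}\equiv x^{3\kappa-1}\equiv x+1.$$

The three facts now show that the first $(\kappa-1,k_1,k_2)$ digits of the three coordinates vanish at $D^*$. Any other $D$ with this property is a multiple of $D^*$ of degree less than $m$, and hence is zero.

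So every box of shape $(\kappa-1,k_1,k_2)$ contains either no points or two points, whose indices differ by $D^*$. Because $x^\kappa\nmid D^*$, those two points differ in digit $\kappa$ of $v$. Scrambling preserves both properties.

Apply this to the box $(I_{L-1}\cup I_L)\times[1-2^{-k_1},1)\times[1-2^{-k_2},1)$. Either it is empty, or it holds one point from each of the two strata. Its volume is $1/n$, so each case has probability $1/2$. Thus $Q_{L-1}h=Q_Lh$, and the common value is $0$ or $1/n_L$ with equal probability. ∎

### A.9 Proof of Proposition 8: the worst loss from conjoining

Let $C_0,\dots,C_s$ be the generating matrices, padded with zero rows. The *rows of shape $k$* are the first $k_j$ rows of each $C_j$. Let $R(k)$ be their rank.

Call $w\ne0$ a *relation* if some set of rows sums to zero and the last row it takes from $C_j$ is row $w_j$. Here $w_j=0$ if it takes none. Dependent rows of shape $k$ yield a relation $w\le k$. Every relation has $|w|\ge m-t+1$. Write $w^-=(\max(w_j-1,0))_j$.

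Let $f_w$ be the Haar component of $f$ that is constant in coordinate $j$ if $w_j=0$, and otherwise uses wavelets with supports of length $2^{1-w_j}$. We need the following facts about a scrambled digital $(t,m,d)$-net in base 2. They come from Owen (1997a) and Pan and Owen (2023, Theorem 2 and Corollaries 3 and 4):

- The average of $f$ has variance $n^{-1}\sum_{w\ne0}\Gamma_w\|f_w\|_2^2$.
- $\Gamma_w=2^{m-R(w^-)}$ if $w$ is a relation, and $\Gamma_w=0$ otherwise.
- Every $\Gamma_w\le2^{t+d-1}$.

Put $\kappa_\ell=m-m_\ell$. Given the scramble of $v$, the indices in stratum $\ell$ form a coset of the null space of the first $\kappa_\ell$ rows of $C_0$. The stratum is thus a scramble of a digitally shifted digital net, and the shift does not affect its law. Its gain at $w'\in\mathbb N_0^s$ does not depend on the coset, and is either
$$0\qquad\text{or}\qquad2^{\,m-R(\kappa_\ell,\,w'^-)}\ge1.\tag{6}$$

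**Part (a).** Form $\tilde h_\ell$ by removing from $h_\ell$ its mean and all components with zero gain in stratum $\ell$. Almost surely $Q_\ell h_\ell-\int h_\ell=Q_\ell\tilde h_\ell$. By (6), this has variance at least $\|\tilde h_\ell\|_2^2/n_\ell$.

The total error is the average over the whole net of $\tilde f=\sum_\ell(\alpha_\ell/\beta_\ell)\mathbf 1\{v\in I_\ell\}\tilde h_\ell(u)$. Therefore
$$V\le\frac{2^{t+s}}n\|\tilde f\|_2^2=2^{t+s}\sum_\ell\alpha_\ell^2\frac{\|\tilde h_\ell\|_2^2}{n_\ell}\le2^{t+s}V_{\rm ind}.$$

**From a relation to monotone integrands.** Let there be $L=2^\kappa$ strata of equal sample size. Let $w=(w_0,w')$ be a relation with $w_0\le\kappa$ and $w'\ne0$. Suppose that every stratum integrates
$$S(u)=\sum_{j=1}^s\lfloor2^{w_j}u_j\rfloor$$
exactly. Let $\epsilon_\ell$ be the constant value of $(-1)^{\lfloor2^{w_0}v\rfloor}$ on $I_\ell$, and set
$$h_\ell=\frac{2S+\epsilon_\ell(-1)^S}{L\alpha_\ell}.$$
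This is a nondecreasing function of the integer $S$, so $h_\ell\in\mathcal M_1$.

The term $2S$ contributes no error. The remaining terms combine into $(-1)^{\lfloor2^{w_0}v\rfloor+S(u)}$, which is a Haar component of type $w$ with norm one. Hence $V=2^{m-R(w^-)}/n>0$, which also forces $V_{\rm ind}>0$. By (6), $V_{\rm ind}\le2^{m-R(\kappa,w'^-)}/n$. We conclude that
$$V/V_{\rm ind}\ge2^{\,R(\kappa,\,w'^-)-R(w^-)}.\tag{7}$$

**Part (b).** Choose $k\in\mathbb N_0^s$ with $|k|=m$ and each $k_j\in\{\lfloor m/s\rfloor,\lceil m/s\rceil\}$. The $m+1$ rows of shape $(1,k)$ are dependent, so there is a relation $w\le(1,k)$.

For the current relation, put $g=\max(w_0,1)$. If the rows of shape
$$(g+s-1,\ w_1-1,\ \dots,\ w_s-1)\tag{8}$$
are dependent, replace $w$ by a relation lying below that shape, and repeat.

Each step increases $g$ by at most $s-1$ and decreases $g+|w'|$ by at least one. That sum starts at no more than $m+1$, and is never less than $m-t+1$. So there are at most $t$ steps, and throughout them
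$$g\le1+t(s-1),\qquad|w'|\ge m-t+1-g\ge m-ts.$$
Since $w'\le k$, we get $w_j\ge k_j-ts\ge1$ for $j\ge1$. The shape (8) is therefore well defined at every stage.

At termination the rows of shape (8) are independent. They consist of the rows of shape $w^-$ and $s$ further rows of $C_0$. Also $g+s-1\le s+t(s-1)\le\kappa$. So the exponent in (7) is at least $s$.

Finally, $w_j\le\lceil m/2\rceil\le m-\kappa-t$ for $j\ge1$. The net property of the strata then makes them integrate $S$ exactly.

**Part (c).** Start from a digital $(0,m,3)$-net. Put $\kappa=t+2$ and $w'=(\lceil(m-t)/2\rceil,\lfloor(m-t)/2\rfloor)$. The shape $(t+1,w')$ has $m+1$ rows, and any smaller shape has independent rows. So $(t+1,w')$ is itself a relation.

Let $y$ be the sum of the rows of $C_0$ that this relation uses. Replace the first rows $y_1,\dots,y_{t+1}$ of $C_0$ by $y,y_1,\dots,y_t$. The span of the first $i$ rows is unchanged for $i\ge t+1$. For $1\le i\le t$, they are independent rows within the old span of the first $t+1$. The result is therefore a $(t,m,3)$-net with a stratified first coordinate.

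Its strata are still $(0,m-\kappa,2)$-nets. Since $m\ge t+4$, both entries of $w'$ are at most $m-\kappa$, so the strata integrate $S$ exactly. Now $w=(1,w')$ is a relation, with $R(w^-)=m-t-2$ and $R(\kappa,w'^-)=m$. Equation (7) gives $V\ge2^{t+2}V_{\rm ind}$, and part (a) makes this an equality. ∎

### A.10 Calculations for Section 6

In base 2, equation (3) gives $\delta_0(x,x)=3/16$ and $\delta_k(x,x)=(7/16)4^{-k}$ for $k\ge1$. Also $\delta_k(x,1)=\frac12\mathbf 1\{k=0\}$. Extending $\Delta_k$ bilinearly, we find for $z\ge1$ that
$$\sum_{|k|=z}\Delta_k(\pi_2,\pi_2)=\frac{49z-7}{256}\,4^{-z},\qquad\sum_{|k|=z}\Delta_k(\pi_2,\Lambda_1)=\frac7{16}\,4^{-z}.$$

For a $(0,m-1,2)$-net, two points drawn with replacement have $\Pr(\gamma\ge k)=2^{-\min(|k|,m-1)}$. So (4) gives
$$\operatorname{Var}(Q_1h_1)=\sum_{z\ge m}\bigl(2^{1-m}-2^{-z}\bigr)\frac{49z-7}{256}\,4^{-z}=\frac{7(3m+1)}{72n^3}.$$
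The same value holds for $h_2=1-(1-u_1)(1-u_2)$, by reflection.

For the conjoined sampler $e=0$, and $h_2=\Lambda_1-\pi_2$. Equation (5) gives
$$\operatorname{Cov}(Q_1h_1,Q_2h_2)=\sum_{z\ge m}8^{-z}\Bigl(\frac{49z-7}{256}-\frac7{16}\Bigr)=\frac{7m-16}{32n^3}.$$

Under rank matching, the two coordinate pairs of Appendix A.7 are independent. By (5) with $s=1$, each has $\mathbb E[X_jX'_j]=\frac14-\eta$, where $\eta=1/(2n^3)$. The covariance is therefore
$$-\eta-\Bigl(\bigl(\tfrac14-\eta\bigr)^2-\tfrac1{16}\Bigr)=-\frac{1+n^{-3}}{4n^3}.$$
Dividing each covariance by the common variance gives the stated correlations. ∎
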